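# Sharp marginal convergence rates of the block-coordinate Frank-Wolfe algorithm for semi-relaxed optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-relaxed optimal transport (OT) replaces one mass-conservation constraint with a penalty, and it can be solved by the block-coordinate Frank-Wolfe (BCFW) algorithm. Experiments show that the relaxed marginal of the iterates settles much earlier than the transport matrix. The standard objective bound, however, guarantees only a marginal error of $\mathcal O(\tau^{-1/2})$ after $\tau$ epochs. We determine the exact worst-case rate of this error for a fixed number of rows, uniformly over the costs, the histograms, the relaxation parameter and the number of columns. With uniform sampling and the usual decay stepsize, the rate is $\Theta(\tau^{-5/6})$. With permutation sampling, it is $\mathcal O(\tau^{-1})$. More generally, uniform sampling with the stepsize $\ell n/(k+\ell n)$ has the sharp exponent $(2\ell+1)/(2\ell+2)$. No uniqueness or nondegeneracy assumption is used, and the upper bounds extend to general convex quadratic penalties.

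## 1 Introduction

The optimal transport (OT) problem asks for the cheapest nonnegative matrix with prescribed row and column sums. Its *semi-relaxed* form keeps the column sums and penalizes the row sums with a weight $1/\lambda$ [2]. The feasible set is then a product of simplices. Fukunaga and Kasai [1] used this structure to apply the block-coordinate Frank-Wolfe (BCFW) algorithm [3]. They considered uniform sampling of the columns (BCFW-U) and random permutation (BCFW-P). For the former, they proved that $\mathcal O(n/(\lambda\epsilon))$ iterations give objective error $\epsilon$.

Their color transfer experiments show two phases when $\lambda$ is small. First, the penalty falls while the columns become so mixed that the image is nearly monochrome. The transport cost separates the columns only much later. Fukunaga and Kasai recommend stopping before convergence, so the accuracy of the marginal at an intermediate iterate matters.

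This suggests a question. *How fast does the relaxed marginal converge, when the guarantee must hold for every $\lambda$ and every cost, and does the answer depend on the sampling rule?* The objective bound gives the exponent $1/2$. Asymptotic results for a fixed instance do not answer the question, because the mixed phase lasts arbitrarily long as $\lambda\to0$. Our contributions are as follows.

- We prove that the marginal error of BCFW-U is $\mathcal O(\tau^{-5/6})$ after $\tau$ epochs. The constant is polynomial in the number of rows and independent of all other data.
- We prove that $5/6$ is sharp. On one $2\times2$ problem, the error is $\Omega(\lambda)$ with constant probability at each iteration between the orders $\lambda^{-1}$ and $\lambda^{-6/5}$.
- We prove that BCFW-P has error $\mathcal O(\tau^{-1})$ for every sequence of permutations. The two sampling rules therefore have different worst-case exponents.
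- We determine how the exponent depends on the constant in the stepsize, and we extend the upper bounds to general quadratic penalties.

Section 2 gives the setting and related work. Section 3 states the main results, and Section 4 states the extension. Complete proofs are in the supplementary sections.

## 2 Preliminary and related work

We write $[n]=\{1,\dots,n\}$. The probability simplex is $\Delta_m$, the unit vectors are $e_j$, and $\mathbf 1_n$ is the all-ones vector. The $i$-th column of a matrix $T$ is $t_i$. The norm $\|\cdot\|$ is Euclidean, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. For a random variable $X$, we write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$.

### 2.1 Semi-relaxed optimal transport

Given $a\in\Delta_m$, $b\in\Delta_n$, $C\in\mathbb R_+^{m\times n}$ and $\lambda>0$, the problem is

$$
\min_{T\in\mathcal M}\ f(T):=\langle T,C\rangle+\frac1{2\lambda}\|T\mathbf 1_n-a\|^2,
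\qquad \mathcal M=b_1\Delta_m\times\dots\times b_n\Delta_m. \tag{1}
$$

All minimizers $T^*$ have the same marginal $T^*\mathbf 1_n$. We call $\|T\mathbf 1_n-T^*\mathbf 1_n\|$ the *marginal error*. Expanding $f$ at $T^*$ gives

$$
\tfrac12\|T\mathbf 1_n-T^*\mathbf 1_n\|^2\le\lambda\,\bigl(f(T)-f(T^*)\bigr). \tag{2}
$$

Together with [1, 3], this gives marginal error $\mathcal O(\tau^{-1/2})$ when $\lambda\|C\|_\infty$ is bounded. We know of no better bound for BCFW that is uniform in the data. Marginal gaps for a different method, the semi-relaxed Sinkhorn algorithm, are studied in [4].

### 2.2 Frank-Wolfe algorithms with decay stepsizes

**Accelerated rates.** The full Frank-Wolfe (FW) algorithm with stepsize $\ell/(k+\ell)$ can attain objective error $\mathcal O(k^{-2})$ on a polytope once the optimal face has been identified [5, 6]. See [7] for a recent overview. The constants depend on the instance, for example through a complementarity gap. In (1), this gap is arbitrarily small relative to the curvature $1/\lambda$.

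**Invariant regions.** The boundedness of deterministic greedy dynamics is classical. Examples are the perceptron cycling theorem [8], carpool scheduling [9], and the convex invariant regions for error diffusion [10]. Herding connects this subject to FW [11]. Harks recently constructed invariant polytopes for greedy dynamics and obtained last-iterate bounds for the full FW iteration on polytopes [12, 13]. Perturbation bounds for polyhedral subgradient flows appear in [14].

We take the idea of an invariant region from this literature, and Theorem 3 below is a block version of such arguments. Under sampling with replacement, the region is no longer invariant. Our main task is to measure exactly how far the sampling noise carries the iterates from it.

### 2.3 Sampling with and without replacement

Objective bounds for cyclic and permuted BCFW appear in [15, 16]. They do not show an advantage over uniform sampling. For coordinate descent, permutations improve the contraction factor on certain quadratics [17], but the two rules have the same order of worst-case complexity on smooth strongly convex functions [18]. For stochastic gradient descent, reshuffling does improve the exponent [19]. There the sampling noise persists at the optimum. Here it comes from mass that the algorithm misplaced earlier.

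## 3 Marginal convergence of BCFW for the semi-relaxed OT problem

### 3.1 Algorithm description

Fix an integer $\ell\ge2$, and put

$$
\tau_k=\ell+\frac kn,\qquad \gamma_k=\frac{\ell}{\tau_k}=\frac{\ell n}{k+\ell n},\qquad \alpha=\frac{2\ell+1}{2\ell+2}.
$$

Thus $\tau_k$ counts epochs, up to a shift. The decay rule of [1, 3] is $\ell=2$, for which $\alpha=5/6$.

**Algorithm 1** (BCFW with decay stepsize). Start from any $T^{(0)}\in\mathcal M$. For $k=0,1,\dots$:

1. Choose a column $i=i_k$.
2. Choose a row $j$ that minimizes $(\nabla_i f(T^{(k)}))_j$, and set $s_i=b_ie_j$.
3. Replace $t_i$ with $(1-\gamma_k)t_i+\gamma_ks_i$.

In BCFW-U, the index $i_k$ is uniform on $[n]$ and independent of the past. In BCFW-P, each epoch of $n$ iterations visits every column once, in any order. Ties in step 2 are broken arbitrarily unless we specify a rule.

### 3.2 Theoretical results

We first give the upper bound for BCFW-U and then a matching lower bound. We finish with BCFW-P and a comparison of the two.

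#### 3.2.1 Convergence analysis of BCFW-U

**Theorem 1.** *There is a constant $K=K(m,\ell)$, polynomial in $m$ for fixed $\ell$, such that BCFW-U satisfies*

$$
\Bigl(\mathbb E\,\|T^{(k)}\mathbf 1_n-T^*\mathbf 1_n\|^2\Bigr)^{1/2}\le K\,\tau_k^{-\alpha}
$$

*for all $n,a,b,C,\lambda,T^{(0)}$ and all $k\ge0$.*

The proof splits the entries of $T$ at a threshold $\delta$ on their reduced costs, multiplied by $\lambda$. Mass on the cheap entries cannot drive the marginal error out of a permutohedron of size $\mathcal O(\delta)$. A bootstrap argument shows that the mass on the other entries is $\mathcal O((\delta\tau)^{-\ell})$. Sampling this mass causes fluctuations of size $\tau^{-1/2}(\delta\tau)^{-\ell}$, which equals $\delta$ when $\delta=\tau^{-\alpha}$. The full proof is in Sections A and B.

#### 3.2.2 Lower bound for BCFW-U

Consider the following instance, with the initial point used in [1]:

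$$
m=n=2,\qquad a=b=(\tfrac12,\tfrac12)^{\top},\qquad
C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T^{(0)}=(b_1e_1,\ b_2e_1). \tag{3}
$$

Its solution is diagonal and has marginal $a$ for every $\lambda$. We break ties in favor of the diagonal. If $\lambda$ is irrational, ties never occur, because all iterates are rational.

**Theorem 2.** *There is a constant $A=A(\ell)$ such that BCFW-U on (3) satisfies*

$$
\mathbb P\Bigl(\|T^{(k)}\mathbf 1_2-a\|\ge10^{-5}\lambda\Bigr)\ge\frac15
$$

*whenever $0<\lambda<1$ and $A\lambda^{-1}\le k\le A^{-1}\lambda^{-1/\alpha}$.*

For large $k$, taking $\lambda$ between $\frac12(Ak)^{-\alpha}$ and $(Ak)^{-\alpha}$ gives error $\Omega(k^{-\alpha})$. Additional rows with $a_j=0$ and very large costs do not change the iterates. Hence **the rate in Theorem 1 is sharp for every $m\ge2$**, up to a factor depending only on $m$ and $\ell$.

The proof follows three stages of the run. The columns stay mixed for $\Omega(1/\lambda)$ iterations. The off-diagonal mass then decays no faster than $(\lambda k)^{-\ell}$. Finally, the two columns lose this mass at random times, which makes the marginal diffuse. The full proof is in Section C.

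#### 3.2.3 Convergence analysis of BCFW-P

**Theorem 3.** *For all data, all initial points and every sequence of permutations, BCFW-P satisfies*

$$
\|T^{(k)}\mathbf 1_n-T^*\mathbf 1_n\|\le\frac{24\,\ell\,m^{3/2}}{\tau_k}\qquad(k\ge0).
$$

Within one epoch, all columns shrink by almost the same factor, so the sampling noise cancels to first order. The full proof is in Section D. The exponent $1$ cannot be increased: for $m=2$, $n=1$, $C=0$ and uniform $a$, consecutive marginals differ by $\Theta(\gamma_k)$.

**Remark 1** (Complexity). For fixed $m\ge2$ and $\ell=2$, guaranteeing root-mean-square marginal error $\epsilon$ on all instances takes $\Theta(\epsilon^{-6/5})$ epochs of BCFW-U and $\mathcal O(\epsilon^{-1})$ epochs of BCFW-P. Inequality (2) gives $\mathcal O(\epsilon^{-2})$. For general $\ell$, the count for BCFW-U is $\Theta(\epsilon^{-1-1/(2\ell+1)})$.

**Remark 2** (Comparison with objective bounds). Step 1 of Section C shows that, on (3), $\mathbb E f(T^{(k)})-f(T^*)\ge1/20$ at some $k=\Theta(1/\lambda)$. The right side of (2) is therefore $\Omega(1/k)$ in the worst case. Thus Theorem 1 cannot be obtained by inserting a better objective bound into (2).

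**Remark 3** (Constraint violation). Suppose $T^*\mathbf 1_n\ne a$. The row where $T^*\mathbf 1_n-a$ is largest carries mass. Optimality of a column using that row shows that any two entries of this vector differ by at most $\lambda\|C\|_\infty$. The entries sum to zero. Hence the quantity $\|T^{(k)}\mathbf 1_n-a\|$ measured in [1] exceeds the marginal error by at most $\sqrt m\,\lambda\|C\|_\infty$.

**Remark 4** (Dependence on $m$). Our bounds improve on $\tau^{-1/2}$ only after a number of epochs polynomial in $m$. Some such delay is unavoidable, by the sparsity argument of [20]. Indeed, for $n=1$, $C=0$, uniform $a$ and $m=2k$, the $k$-th iterate has at most $k$ nonzero entries. Its error is then at least $(2k)^{-1/2}$.

## 4 A variant with a general quadratic penalty

Let $V=(v_1,\dots,v_m)\in\mathbb R^{d\times m}$ be scaled so that $\|v_j\|\le1$, and let $a\in\mathbb R^d$. Consider

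$$
\min_{T\in\mathcal M}\ f(T):=\langle T,C\rangle+\frac1{2\lambda}\|VT\mathbf 1_n-a\|^2. \tag{4}
$$

Problem (1) is the case $V=I$. Other choices give kernel penalties on the marginal. Problem (4) also covers least squares with a linear term over any product of polytopes. To see this, let the rows list the vertices, and use large costs to restrict each column to its own polytope.

**Theorem 4.** *There is a constant $K=K(V,\ell)$ such that, for all $n,a,b,C,\lambda,T^{(0)}$ and $k$, the error $\|V(T^{(k)}-T^*)\mathbf 1_n\|$ is at most $K\tau_k^{-\alpha}$ in root mean square under BCFW-U. Under BCFW-P, it is at most $K\tau_k^{-1}$.*

The matrix $V$ enters the proof only through two geometric constants. We therefore write Sections A, B and D for (4), and obtain Theorems 1 and 3 by estimating these constants for $V=I$.

## 5 Conclusion

We have determined the worst-case convergence exponent of the relaxed marginal in BCFW. With the usual decay stepsize, it is $5/6$ under uniform sampling and $1$ under permutation sampling. The difference is caused by the mass left over from the mixed phase. The optimal dependence on $m$ remains open, and our analysis does not cover line search or gap-adaptive sampling.

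# Supplementary

Section A contains the normalization and two geometric lemmas. Section B proves the upper bounds for BCFW-U, Section C proves the lower bound, and Section D treats BCFW-P. Throughout, $\mathcal F_k$ is the history before $i_k$ is drawn.

## A Normalization and geometric lemmas

Fix a minimizer $T^*$ of (4). Put $r^*=VT^*\mathbf 1_n$, $z=z(T)=VT\mathbf 1_n-r^*$ and $z_k=z(T^{(k)})$. Since $\|Vy\|\le\|y\|_1$, we have $\|z\|\le2$. Define the truncated reduced costs

$$
R_{ji}=\min\Bigl\{5,\ \Gamma_{ji}-\min_{j'}\Gamma_{j'i}\Bigr\},\qquad
\Gamma_{ji}=\lambda C_{ji}+\langle v_j,r^*-a\rangle .
$$

Then $R\ge0$, and optimality gives $R_{ji}=0$ whenever $T^*_{ji}>0$.

The row $j$ chosen for column $i$ minimizes $\Gamma_{ji}+\langle v_j,z\rangle$. Because $|\langle v_j-v_{j'},z\rangle|\le4$, truncation does not change the minimizers. Hence

$$
\langle z,v_j-v_{j'}\rangle\le R_{j'i}-R_{ji}\qquad\text{for all }j'\in[m]. \tag{A.1}
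$$

We also define

$$
h(T)=\langle R,T\rangle+\tfrac12\|z\|^2\le7,\qquad
p_\delta(T)=\sum_{(j,i):\,R_{ji}>\delta}T_{ji},\qquad
\mathcal E=\{v_j-v_{j'}:j,j'\in[m]\}.
$$

For a compact convex set $Q\ni0$ and $w>0$, let $\Phi_w(z)=\frac12\operatorname{dist}(z,wQ)^2$. Its gradient is $\varphi_w(z)=z-\Pi_{wQ}(z)$, where $\Pi$ denotes projection. This gradient is 1-Lipschitz. Since $0\in Q$,

$$
\langle\varphi_w(z),z\rangle\ge\|\varphi_w(z)\|^2=2\Phi_w(z),\qquad 2\Phi_w(z)\le\|z\|^2. \tag{A.2}
$$

The first lemma is a form of the invariant regions discussed in Section 2.2.

**Lemma A.1.** *One can choose $Q$, depending only on $V$ and contained in a ball of radius $\rho$ about $0$, so that for all $w>0$, $z\in\mathbb R^d$ and $v\in\mathcal E$,*

$$
\langle z,v\rangle\le w\quad\Longrightarrow\quad\langle\varphi_w(z),v\rangle\le0 .
$$

*For $V=I$, one can take $\rho=m^{3/2}/2$.*

*Proof.* It suffices to obtain the following property: if $\varphi$ is an outer normal of $Q$ at $\pi$ and $\langle\varphi,v\rangle>0$, then $\langle\pi,v\rangle\ge1$. Indeed, $\langle\varphi_w(z),v\rangle>0$ then gives $\langle z,v\rangle>\langle\Pi_{wQ}(z),v\rangle\ge w$.

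*The case $V=I$.* Let $Q$ be the permutohedron of vectors $\pi_j=\sum_{r}x_{jr}$, where $x$ is an antisymmetric matrix with entries in $[-\frac12,\frac12]$. If $\pi$ maximizes

$$
\langle\varphi,\pi\rangle=\sum_{j<r}x_{jr}(\varphi_j-\varphi_r),
$$

then $x_{jr}=\frac12$ whenever $\varphi_j>\varphi_r$. Suppose $\varphi_j>\varphi_{j'}$. Every $r\notin\{j,j'\}$ has $\varphi_r<\varphi_j$ or $\varphi_r>\varphi_{j'}$, and in both cases $x_{jr}\ge x_{j'r}$. Thus $\pi_j-\pi_{j'}\ge2x_{jj'}=1$.

*The general case.* Let $\mathcal U$ be the finite family of subspaces spanned by subsets of $\mathcal E$, including $\{0\}$. Choose $\theta>0$ such that $\operatorname{dist}(v,U)\ge\theta$ whenever $U\in\mathcal U$ and $v\in\mathcal E\setminus U$. Set $c_0=0$ and $c_{t+1}=c_t+1+(1+2\sqrt{c_t})^2/\theta^2$. Define

$$
\psi_U(x)=\|x-\Pi_Ux\|^2+c_{\dim U},\qquad
Q=\Bigl\{x:\max_{U\in\mathcal U}\psi_U(x)\le c_d+1\Bigr\}.
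$$

This set is compact and convex, and $0$ satisfies its inequality strictly. Every outer normal at $\pi$ is therefore a nonnegative combination of the vectors $\pi-\Pi_U\pi$, taken over those $U$ that maximize $\psi_U(\pi)$.

If $\langle\varphi,v\rangle>0$, some maximizing $U$ has $\langle\pi-\Pi_U\pi,v\rangle>0$. In particular, $v\notin U$. Let $t=\dim U$. The inequality $\psi_U(\pi)\ge\psi_{\{0\}}(\pi)$ gives $\|\Pi_U\pi\|^2\le c_t$.

Suppose $\langle\pi,v\rangle<1$. Since $\|v\|\le2$, we get $0<\langle\pi-\Pi_U\pi,v\rangle<1+2\sqrt{c_t}$. For $U'=U+\mathbb Rv$, it follows that

$$
\psi_{U'}(\pi)-\psi_U(\pi)=c_{t+1}-c_t-\frac{\langle\pi-\Pi_U\pi,v\rangle^2}{\operatorname{dist}(v,U)^2}>0 .
$$

This contradicts the choice of $U$. ∎

**Lemma A.2.** *There is $H=H(V)$ with the following property. For every $T\in\mathcal M$ and $\delta>0$, some $\tilde T\in\mathcal M$ satisfies*

$$
z(\tilde T)=0,\qquad p_\delta(\tilde T)=0,\qquad
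\|T-\tilde T\|_1\le H\bigl(p_\delta(T)+\|z(T)\|\bigr).
$$

*For $V=I$, one can take $H=2m^{3/2}$.*

*Proof. The case $V=I$.* View $T-T^*$ as a flow on the bipartite graph of rows and columns. Positive entries point from columns to rows, and negative entries point the other way. Decompose this flow into directed simple paths and cycles, each with at most $2m$ arcs.

The columns are balanced, so the paths have total weight $\|z\|_1/2$. Since $T^*$ vanishes where $R>\delta$, the cycles that meet such an entry have total weight at most $p_\delta(T)$. Let $\tilde T$ be $T^*$ plus the remaining cycles. Its entries lie between those of $T^*$ and $T$. It has the same row and column sums as $T^*$, and it vanishes where $R>\delta$. Finally, $\|T-\tilde T\|_1\le2m\,(p_\delta(T)+\|z\|_1/2)$.

*The general case.* We use Hoffman's bound [21]. For every matrix $B$ there is $H_0$ such that, whenever $\{x\ge0:Bx=c\}$ is nonempty, every $x\ge0$ lies within $\ell_1$-distance $H_0\|Bx-c\|_1$ of this set.

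Group the columns by $J_i=\{j:R_{ji}\le\delta\}$, and put $x_{j,J}=\sum_{i:J_i=J}T_{ji}$ for $J\subseteq[m]$. Consider the system

$$
\tilde x\ge0,\qquad \sum_j\tilde x_{j,J}=\sum_{i:J_i=J}b_i,\qquad
\tilde x_{j,J}=0\ \ (j\notin J),\qquad \sum_{j,J}\tilde x_{j,J}v_j=r^* .
$$

Its matrix depends only on $V$, and aggregating $T^*$ gives a solution. Hence some solution satisfies $\|x-\tilde x\|_1\le H_0(p_\delta(T)+\sqrt d\,\|z\|)$.

In group $J$, remove the fraction $(x_{j,J}-\tilde x_{j,J})_+/x_{j,J}$ of each nonzero entry in row $j$. Return the mass removed from each column to that column, in proportion to $(\tilde x_{j,J}-x_{j,J})_+$. The resulting $\tilde T\in\mathcal M$ aggregates to $\tilde x$, and $\|T-\tilde T\|_1=\|x-\tilde x\|_1$. ∎

## B Proof of Theorem 1 and of Theorem 4 for BCFW-U

In this section, $q\ge2$ is an even integer. The symbol $\lesssim$ hides a factor at most $c(1+\rho+H)^c$, where $c$ depends only on $\ell$ and $q$. For $V=I$, such a factor is polynomial in $m$.

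Given $T$ and $\delta$, take $\tilde T$ from Lemma A.2. Put $y_i=V(t_i-\tilde t_i)$ and $D=\sum_i\|y_i\|$. Then

$$
\sum_iy_i=z,\qquad D\le H\bigl(p_\delta(T)+\|z\|\bigr). \tag{B.1}
$$

We first estimate a single step.

**Lemma B.1.** *Let $\kappa=6+10\rho$, $\Phi=\Phi_{5\delta}$ and $\varphi=\varphi_{5\delta}$. Suppose column $i$ is updated with stepsize $\gamma\le\delta$ and chosen row $j$. Then the new error $z^+$ satisfies*

$$
\Phi(z^+)\le\Phi(z)-\gamma\langle\varphi(z),y_i\rangle+\frac{\gamma^2}2\|y_i\|^2-\gamma\delta b_i\,\mathbb 1[R_{ji}>\kappa\delta].
$$

*Proof.* Smoothness bounds $\Phi(z-\gamma y_i)$ by the first three terms on the right. The segment from $z-\gamma y_i$ to $z^+$ is

$$
\zeta(\sigma)=z+\gamma V\bigl((1-\sigma)\tilde t_i+\sigma s_i-t_i\bigr),\qquad \sigma\in[0,1].
$$

It satisfies $\zeta'(\sigma)=\gamma\sum_{j'}\tilde T_{j'i}(v_j-v_{j'})$ and $\|\zeta-z\|\le2\delta$.

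If $\tilde T_{j'i}>0$, then $R_{j'i}\le\delta$, and (A.1) gives

$$
\langle\zeta,v_j-v_{j'}\rangle\le5\delta-R_{ji}.
$$

Lemma A.1 yields $\langle\varphi(\zeta),v_j-v_{j'}\rangle\le0$. Since $\|\varphi(\zeta)-\zeta\|\le5\delta\rho$, this inner product is also at most $(\kappa-1)\delta-R_{ji}$. It is therefore below $-\delta$ when $R_{ji}>\kappa\delta$. Integration along the segment proves the claim. ∎

The next lemma converts one-step estimates into moment bounds that do not depend on $n$.

**Lemma B.2.** *Let $X_s\ge0$ be bounded and adapted. Suppose that, for $k_0\le s<k$,*

$$
X_{s+1}\le X_s-\gamma_sg_{s,i_s}+\gamma_s^2\nu_{s,i_s}.
$$

*Here $g_{s,i}$, $\nu_{s,i}\ge0$ and $D_s\ge0$ are $\mathcal F_s$-measurable and satisfy*

$$
\sum_ig_{s,i}\ge X_s,\qquad \sum_i|g_{s,i}|\le X_s+\sqrt{2X_s}\,D_s,\qquad \sum_i\nu_{s,i}\le\tfrac12D_s^2 ;
$$

*the numbers $g_{s,i}$ may have either sign. Suppose also that $\|D_s^2\|_{L^q}\le B(\tau_{k_0}/\tau_s)^\beta$, where $\beta\ge0$ and $\beta\ne\ell-1$. Then*

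$$
\|X_k\|_{L^q}\le c\Bigl(\|X_{k_0}\|_{L^q}+\frac B{\tau_{k_0}}\Bigr)\Bigl(\frac{\tau_{k_0}}{\tau_k}\Bigr)^{\min\{\ell,\,\beta+1\}},
\qquad c=c(\ell,q,\beta).
$$

*Proof.* The value of $c$ may change between lines. Drop the index $s$, and put $Y=\gamma^2D^2$ and $d_i=-\gamma g_i+\gamma^2\nu_i$. For $2\le r\le q$,

$$
X^{q-r}\sum_i|d_i|^r\le X^{q-r}\bigl(\gamma X+\sqrt{2XY}+Y\bigr)^r\le c\bigl(\gamma^2X^q+X^{q-1}Y+Y^q\bigr).
$$

Here we used $X^{q-t}Y^t\le X^{q-1}Y+Y^q$ for $1\le t\le q$. We also have $\sum_id_i\le-\gamma X+Y/2$. The binomial expansion of $\frac1n\sum_i(X+d_i)^q$ now gives

$$
\mathbb E[X_{s+1}^q\mid\mathcal F_s]\le e^{(-q\gamma+c\gamma^2)/n}X^q+\frac cn\bigl(X^{q-1}Y+Y^q\bigr).
$$

Let $U_s=\tau_s^{q\ell}\,\mathbb EX_s^q$ and $\varepsilon_s=B\tau_{k_0}^\beta\tau_s^{\ell-2-\beta}$. Using $(\tau_{s+1}/\tau_s)^{q\ell}\le e^{q\gamma_s/n}$ and Hölder's inequality, we obtain

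$$
U_{s+1}\le e^{c\gamma_s^2/n}U_s+\frac cn\bigl(U_s^{1-1/q}\varepsilon_s+\varepsilon_s^q\bigr).
$$

Put $\Lambda=B\tau_{k_0}^\beta\max\{\tau_{k_0}^{\ell-1-\beta},\tau_k^{\ell-1-\beta}\}$. Then $\varepsilon_s\le\Lambda$. Since $\beta\ne\ell-1$, comparison with an integral gives $\frac1n\sum_{s=k_0}^{k-1}\varepsilon_s\le c\Lambda$. Moreover, $\frac1n\sum_{s\ge0}\gamma_s^2\le\ell+1$. Thus $U=\max_{k_0\le s\le k}U_s$ satisfies

$$
U\le c\bigl(U_{k_0}+U^{1-1/q}\Lambda+\Lambda^q\bigr).
$$

Young's inequality gives $U^{1/q}\le c(U_{k_0}^{1/q}+\Lambda)$. Division by $\tau_k^\ell$ finishes the proof. ∎

As a first application, we obtain the usual BCFW bound in every moment.

**Lemma B.3.** *For all $k$, we have $\|h(T^{(k)})\|_{L^q}\lesssim\tau_k^{-1}$. Consequently, $\bigl\|\,\|z_k\|\,\bigr\|_{L^q}\lesssim\tau_k^{-1/2}$.*

*Proof.* Let $g_i=\langle t_i-s_i,\nabla_ih(T)\rangle$. By (A.1), $s_i$ minimizes $\langle\cdot,\nabla_ih(T)\rangle$ over $b_i\Delta_m$. Hence $g_i\ge0$ and

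$$
\sum_ig_i\ge\langle T-T^*,\nabla h(T)\rangle=\langle R,T\rangle+\|z\|^2\ge h(T).
$$

Updating column $i$ gives $h^+\le h-\gamma g_i+2\gamma^2b_i^2$. This remains true after the $g_i$ are scaled down to have sum $h$. Apply Lemma B.2 with $k_0=0$, $D_s=2$ and $\beta=0$. ∎

We now improve the decay of the mass on expensive entries from the exponent $1$ to the exponent $\ell$.

**Lemma B.4.** *For every $r\in\{1,\dots,\ell\}$, every even $q$, and every $0<\delta\le\tau_k^{-1+1/(2\ell)}$,*

$$
\|p_\delta(T^{(k)})\|_{L^q}\lesssim(\delta\tau_k)^{-r},\qquad \|D_k\|_{L^q}\lesssim(\delta\tau_k)^{-r}.
$$

*Here $D_k$ is the quantity in (B.1) for $T^{(k)}$ and $\delta$.*

*Proof.* The restriction on $\delta$ gives $\tau_k^{-1/2}\le(\delta\tau_k)^{-r}$. Thus the second bound follows from the first, (B.1) and Lemma B.3. We prove the first by induction on $r$, for all $q,k,\delta$ at once. The case $r=1$ follows from $\delta p_\delta\le h$.

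Assume the lemma for some $r<\ell$. It suffices to show, for $\delta$ in the stated range, that

$$
\|p_{\kappa\delta}(T^{(k)})\|_{L^q}\lesssim(\delta\tau_k)^{-r-1}, \tag{B.2}
$$

because we may then replace $\delta$ with $\delta/\kappa$. If $\delta\tau_k<\ell$, (B.2) follows from $p_{\kappa\delta}\le1$. Otherwise, let $k_0\le k$ be the first index with $\delta\tau_{k_0}\ge\ell$. Since $\delta<1$, we have $\delta\tau_{k_0}\le\ell+1$. Also, $\gamma_s\le\delta$ for $s\ge k_0$.

Define

$$
X_s=\Phi_{5\delta}(z_s)+\delta\,p_{\kappa\delta}(T^{(s)}).
$$

Let $p^{(i)}$ be the contribution of column $i$ to $p_{\kappa\delta}$. Updating this column changes $p_{\kappa\delta}$ by

$$
-\gamma p^{(i)}+\gamma b_i\mathbb 1[R_{ji}>\kappa\delta].
$$

In $X_s$, the indicator term cancels the one in Lemma B.1. Hence the recursion of Lemma B.2 holds with

$$
g_i=\langle\varphi_{5\delta}(z),y_i\rangle+\delta p^{(i)},\qquad \nu_i=\tfrac12\|y_i\|^2 .
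$$

The three conditions on their sums follow from (A.2) and (B.1).

The restriction on $\delta$ also holds at every $s\le k$. The induction hypothesis, with moment $2q$, therefore gives

$$
\|D_s^2\|_{L^q}\lesssim(\delta\tau_s)^{-2r}\le(\tau_{k_0}/\tau_s)^{r+1/2}\qquad(k_0\le s\le k).
$$

Moreover, $X_{k_0}\le h(T^{(k_0)})$, so $\|X_{k_0}\|_{L^q}\lesssim\tau_{k_0}^{-1}$. Lemma B.2 applies with the noninteger value $\beta=r+\frac12$. It gives

$$
\|X_k\|_{L^q}\lesssim\tau_{k_0}^{-1}(\tau_{k_0}/\tau_k)^{r+1}\lesssim\delta(\delta\tau_k)^{-r-1}.
$$

This proves (B.2). ∎

We can now prove the upper bound for BCFW-U.

*Proof.* Put $E_k=(\mathbb E\|z_k\|^2)^{1/2}$. If $\tau_k<(2\ell)^{2\ell+2}$, the bound $E_k\le2$ suffices.

Otherwise, set $\delta=\tau_k^{-\alpha}$, and let $k'$ be the first index with $\tau_{k'}\ge\tau_k/2$. Then $\tau_{k'}\le\frac34\tau_k$. For $k'\le s\le k$,

$$
\gamma_s\le2\ell/\tau_k\le\delta\le\tau_s^{-1+1/(2\ell)} .
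$$

Average Lemma B.1 over $i$, and use (A.2) and (B.1). With $\Phi=\Phi_{5\delta}$, this gives

$$
\mathbb E\Phi(z_{s+1})\le e^{-2\gamma_s/n}\,\mathbb E\Phi(z_s)+\frac{\gamma_s^2}{2n}\,\mathbb ED_s^2 .
$$

We have $\frac1n\sum_{s=k'}^{k-1}\gamma_s\ge\ell\log(\tau_k/\tau_{k'})$. By Lemma B.4 with $r=\ell$,

$$
\frac1n\sum_{s=k'}^{k-1}\gamma_s^2\,\mathbb ED_s^2\lesssim\tau_k^{-1}(\delta\tau_k)^{-2\ell}=\tau_k^{-2\alpha}.
$$

Since $\sqrt{2\Phi(z)}\le\|z\|\le\sqrt{2\Phi(z)}+5\rho\delta$, we conclude that

$$
E_k\le(\tau_{k'}/\tau_k)^\ell E_{k'}+K_0\tau_k^{-\alpha},\qquad K_0\lesssim1 .
$$

As $\ell-\alpha\ge1$, this implies $\tau_k^\alpha E_k\le\frac34\tau_{k'}^\alpha E_{k'}+K_0$. Induction on $k$ gives

$$
\tau_k^\alpha E_k\le\max\{4K_0,\ 2(2\ell)^{2\ell+2}\}.\qquad∎
$$

## C Proof of Theorem 2

For the instance (3), put

$$
u_s^1=2T^{(s)}_{21},\quad u_s^2=2T^{(s)}_{12},\quad
x_s=u_s^1-u_s^2,\quad S_s=u_s^1+u_s^2,\quad M_s=\max\{u_s^1,u_s^2\}.
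$$

The marginal error is $|x_s|/\sqrt2$, and the transport cost is $S_s/2$. The process starts at $(u^1,u^2)=(0,1)$. When column $i$ is drawn,

$$
u^i_{s+1}=(1-\gamma_s)u_s^i+\gamma_s\mathbb 1[u_s^{3-i}-u_s^i>\lambda],\qquad \gamma_s=\frac{2\ell}{s+2\ell}. \tag{C.1}
$$

Call the time $s$ *outer* if $|x_s|>\lambda$, and *inner* otherwise. Let $\chi_s$ be the indicator that $s$ is outer. We will use $\sum_{r\ge s}\gamma_r^2\le3\ell\gamma_s$.

Fix $k_1=k_1(\ell)$ with $\ell\gamma_{k_1}\le1/2560$. Let $k_2$ be the first index with $\gamma_{k_2}\le20\lambda$, and let $k_3=\lfloor k/2\rfloor$. The assumed range of $k$ implies

$$
\lambda\le A^{-2},\qquad \gamma_s\le2\gamma_k\le4\ell\lambda/A\quad(s\ge k_3).
$$

Throughout, $A$ is sufficiently large in terms of $\ell$. In particular, $k_1<k_2\le k_3$.

**Step 1: the columns remain mixed until time $k_2$.** Condition on $i_0=1$, which has probability $1/2$. Then $u_1^1=u_1^2=1$. By (C.1),

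$$
S_{s+1}=(1-\gamma_s/2)S_s+(\gamma_s/2)\chi_s+\xi_s,
$$

where $\mathbb E[\xi_s\mid\mathcal F_s]=0$ and $\mathbb E[\xi_s^2\mid\mathcal F_s]\le\gamma_s^2$.

Define $Z_1=0$ and $Z_{s+1}=(1-\gamma_s/2)Z_s+\xi_s$. The inequalities $(1-\gamma_s/2)^2\le1-\frac34\gamma_s$ and $\gamma_{s+1}\ge\gamma_s-\gamma_s^2/4$ give $\mathbb EZ_s^2\le2\gamma_s$ by induction. The process $Z_s^2+\sum_{r\ge s}\gamma_r^2$ is a nonnegative supermartingale. Its maximal inequality gives

$$
\mathbb P\Bigl(\sup_{s\ge k_1}|Z_s|>\tfrac18\Bigr)\le64(2+3\ell)\gamma_{k_1}\le\tfrac1{10}.
$$

Work on the event that $|Z_s|\le\frac18$ for $k_1\le s\le k_2$.

Unrolling the recursion gives

$$
S_t-Z_t=2\pi+\sum_{s=1}^{t-1}\omega_s\chi_s,\qquad
\pi=\prod_{s=1}^{t-1}\Bigl(1-\frac{\gamma_s}2\Bigr),\qquad
\omega_s=\frac{\gamma_s}2\prod_{s<r<t}\Bigl(1-\frac{\gamma_r}2\Bigr).
$$

Here $\pi+\sum_s\omega_s=1$, and $\omega_{s+1}/\omega_s=(s+2\ell)/(s+\ell+1)\ge1$.

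Suppose that no two consecutive times in $[1,t-1]$ are inner. Match each inner time $s\le t-2$ with the outer time $s+1$. This shows that $\sum_s\omega_s\chi_s\ge(1-\pi-\omega_{t-1})/2$. For $k_1\le t\le k_2$, we then have

$$
S_t\ge\tfrac12-\tfrac14\gamma_{t-1}-\tfrac18\ge\tfrac14. \tag{C.2}
$$

We now show by induction that every inner time $s\in[1,k_2-1]$ is followed by an outer time. At an inner time, $|x_{s+1}-x_s|=\gamma_su_s^{i_s}$. It suffices to show that this exceeds $2\lambda$.

- If $s<k_1$, then $u_s^i\ge\prod_{1\le r<k_1}(1-\gamma_r)>0$ for both $i$. The claim holds because $\lambda$ is small.
- If $s\ge k_1$, the induction hypothesis gives (C.2) at time $s$. Thus $u_s^i\ge(\frac14-\lambda)/2\ge\frac1{10}$, while $\gamma_s>20\lambda$.

Consequently, $S_{k_2}\ge\frac14$ on an $\mathcal F_{k_2}$-measurable event of unconditional probability at least $0.45$.

**Step 2: the off-diagonal mass decays slowly.** Condition on $\mathcal F_{k_2}$ within this event, and choose $i$ with $u^i_{k_2}\ge\frac18$. For $s\ge k_1$, put

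$$
\eta_s=-\log(1-\gamma_s)\in[\gamma_s,\ \gamma_s+\gamma_s^2].
$$

By (C.1), $M_{k_3}\ge\frac18e^{-J}$, where $J=\sum_{k_2\le s<k_3}\eta_s\mathbb 1[i_s=i]$. The mean of $J$ is at most $\ell\log(20\lambda/\gamma_k)+1$, and its variance is at most $1/10$. By Chebyshev's inequality, with conditional probability at least $0.9$,

$$
M_{k_3}\ge\frac1{8e^2}\Bigl(\frac{\gamma_k}{20\lambda}\Bigr)^\ell .
$$

We always have $M_{s+1}\ge(1-\gamma_s)M_s$ and $\sum_{k_3\le s<k}\eta_s\le8\ell$. On the last event, there is thus $c_1=c_1(\ell)>0$ such that

$$
\gamma_k\sqrt k\,M_s\ge c_1k^{-1/2}(\lambda k)^{-\ell}\ge c_1A\lambda\qquad(k_3\le s\le k). \tag{C.3}
$$

The second inequality uses $k\le A^{-1}\lambda^{-1/\alpha}$.

**Step 3: the marginal diffuses.** Condition on $\mathcal F_{k_3}$ within these events. The sequence $M_s$ is nonincreasing for $s\ge k_3$. Indeed, a coordinate increases only when it lies more than $\lambda$ below the other, and it increases by at most $\gamma_s\le\lambda$.

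Let $\sigma\le k$ be the first time $s\ge k_3$ with $\gamma_kM_s\sqrt{k-s}\le\lambda/120$, and put $N=k-\sigma$. By (C.3), $\sigma>k_3$. Thus $\gamma_kM_{\sigma-1}\sqrt{N+1}>\lambda/120$. Since $M_{\sigma-1}\le1$, this gives $N+1>(A/(240\ell))^2$. Using also $M_\sigma\ge(1-\gamma_{\sigma-1})M_{\sigma-1}$, we obtain

$$
N\ge64,\qquad \frac{\lambda}{240}\le\gamma_kM_\sigma\sqrt N\le\frac\lambda{120}. \tag{C.4}
$$

By (C.3) and (C.4), $N/k\le(120c_1A)^{-2}$. Hence $\sum_{\sigma\le s<k}\eta_s\le4\gamma_kN\le\frac15$.

Let $t$ be the first time in $[\sigma,k]$ with $|x_t|\le\lambda/2$. If there is no such time, then $|x_k|>\lambda/2$, as required. Otherwise, condition on $\mathcal F_t$. Put $\epsilon_s=1$ if $i_s=2$ and $\epsilon_s=-1$ if $i_s=1$. For $t\le r\le k$, define

$$
G_r=\frac12\sum_{t\le s<r}\eta_s,\qquad
W_r=\frac12\sum_{t\le s<r}\epsilon_s\eta_s,\qquad
F(w)=u_t^1e^{w}-u_t^2e^{-w}.
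$$

Then $|W_r|\le G_r\le0.1$ and $F(0)=x_t$. On $[-0.1,0.1]$, we have $M_t/2\le F'\le3M_t$. If all times in $[t,r-1]$ are inner, (C.1) gives

$$
x_r=e^{-G_r}F(W_r). \tag{C.5}
$$

The variance of $W_k$ is at most $4N\gamma_k^2$, and $M_t\le M_\sigma$. Kolmogorov's inequality and (C.4) give

$$
\mathbb P\Bigl(3M_t\max_r|W_r|>\frac\lambda{10}\ \Big|\ \mathcal F_t\Bigr)\le\frac{3600\,M_\sigma^2N\gamma_k^2}{\lambda^2}\le\frac14 .
$$

Outside this exceptional event, $|F(W_r)-x_t|\le\lambda/10$ for all $r$. By induction, every time in $[t,k]$ is then inner, and (C.5) holds up to $r=k$. There are two cases.

*Case $t>\sigma$.* Here $|x_t|\ge\lambda/2-\gamma_{t-1}\ge0.4\lambda$. Outside the exceptional event, $|x_k|\ge0.3e^{-0.1}\lambda\ge\lambda/4$.

*Case $t=\sigma$.* The inequality $e^{-G_k}|F(W_k)|<10^{-4}\lambda$ confines $W_k$ to an $\mathcal F_\sigma$-measurable interval. By (C.4), the length of this interval is at most

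$$
5\cdot10^{-4}\lambda/M_\sigma\le0.12\,\gamma_k\sqrt N .
$$

We use the Erdős–Littlewood–Offord inequality [22]. A sum of $N$ independent uniform signs with coefficients at least $\gamma_k/2$ falls in a given half-open interval of length $\gamma_k$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Our interval therefore has probability at most $0.12+N^{-1/2}\le\frac14$.

In all cases, $|x_k|\ge10^{-4}\lambda$ with conditional probability at least $1/2$. The total probability is at least $0.45\cdot0.9\cdot0.5>\frac15$. The marginal error is $|x_k|/\sqrt2$, so the theorem follows. ∎

## D Proof of Theorem 3 and of Theorem 4 for BCFW-P

Label each epoch by the integer $\tau\in\{\ell,\ell+1,\dots\}$ that equals $\tau_k$ at its start. Let $z$ and $z^+$ be the errors at its start and end. Put

$$
\gamma=\ell/\tau,\qquad w_\tau=\frac{12\ell}{\tau-1},\qquad d_\tau=\operatorname{dist}(z,w_\tau Q).
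$$

Column $i$ is updated once, with a stepsize $\gamma^{(i)}\in[\gamma-\ell/\tau^2,\gamma]$. Until then, it keeps its value $t_i$ from the start of the epoch. Therefore

$$
z^+=(1-\gamma)z+u+\sum_i(\gamma-\gamma^{(i)})V(t_i-t_i^*),\qquad
u=\sum_i\gamma^{(i)}V(s_i-t_i^*).
$$

The sum in the first identity has norm at most $2\ell/\tau^2$, and $\|u\|\le2\gamma$.

Let $j(i)$ be the row chosen for column $i$. The vector $u$ is a nonnegative combination of the directions $v=v_{j(i)}-v_{j'}$ with $T^*_{j'i}>0$. Let $z^{(i)}$ be the error when column $i$ is selected. For these directions, (A.1) gives $\langle z^{(i)},v\rangle\le0$.

Every error during the epoch lies within $2\gamma$ of $z$. Every point $\zeta$ on the segment from $(1-\gamma)z$ to $(1-\gamma)z+u$ lies within $4\gamma$ of $z$. Hence

$$
\langle\zeta,v\rangle\le12\gamma=w_{\tau+1}.
$$

By Lemma A.1, the distance to $w_{\tau+1}Q$ does not increase along this segment. Since $(1-\gamma)w_\tau\le w_{\tau+1}$ and $0\in Q$, we obtain

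$$
d_{\tau+1}\le\Bigl(1-\frac\ell\tau\Bigr)d_\tau+\frac{2\ell}{\tau^2}.
$$

We have $d_\ell\le2$. If $d_\tau\le2\ell/\tau$, then $\ell\ge2$ gives $d_{\tau+1}\le2\ell(\tau-1)/\tau^2\le2\ell/(\tau+1)$. Thus $d_\tau\le2\ell/\tau$ for all $\tau$.

For any iteration $k$ in epoch $\tau$, we have $\tau_k<\tau+1$. It follows that

$$
\|z_k\|\le d_\tau+\rho w_\tau+2\gamma\le\frac{6\ell+36\ell\rho}{\tau_k}.
$$

This proves the second statement of Theorem 4. Taking $\rho=m^{3/2}/2$ proves Theorem 3. ∎
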